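# The price of overlap in convex multi-task learning with latent task grouping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task methods with latent task grouping often use a convex penalty that is meant to set the correlation between unrelated tasks to zero while letting groups overlap. We study how well any convex penalty, fixed before the responses are seen, can do this. There are $L$ regression tasks in dimension $d\ge L$, with $n\ge d$ samples each, orthonormal designs, Gaussian noise and a well-conditioned parameter matrix. Uniformly over such matrices, and with high probability, the estimate must preserve exact orthogonality between groups that share at most $\omega$ tasks. The risk is the worst-case mean squared error in spectral norm.

For disjoint groups and $n\ge Cd^3L^5$, an explicit semidefinite penalty meets the requirement with risk $O((d+L\log^3L)/n)$, which is minimax up to logarithms. One shared task changes the answer. For $\omega\ge1$, every convex penalty that meets the requirement has risk at least $C^{-k}$ whenever $n\le L^k$ for an integer $1\le k\le\sqrt L/8$, whereas thresholding has risk $O((d+L^2\log L)/n)$. For $d=L$ large, $1\le\omega\le L-2$ and $n\ge e^{C\omega L}$, the best risk of a convex penalty is $e^{\Theta(\omega L)}/n$.

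**Keywords:** Multi-task learning; Group structure; Convex regularization; Lower bounds

## 1. Introduction

Multi-task learning (MTL) fits several prediction models together so that related tasks can share information. Sharing between unrelated tasks can do harm, and a common remedy is to learn a grouping of the tasks. The groups may be disjoint [2], or they may overlap [3].

Zhong, Pu, Jiang, Feng and Xue [1] proposed a convex approach to this problem, called flexible MTL (FMTL). It penalizes the parameter matrix $W$ by $\alpha\|W\|_*+\beta\|W^\top W\|_F^2$. The second term is intended to set the correlations of unrelated tasks to zero while preserving partial overlap between groups, with no prior knowledge of the grouping. This particular term does not produce zeros (Proposition 1). We ask whether another convex penalty can, and at what cost in estimation error.

The answer depends sharply on the number $\omega$ of tasks that two groups may share. The table gives our bounds on the worst-case squared spectral error of estimators that reliably return the required zeros. All of them concern the model of Section 3, with orthonormal designs and well-conditioned $W$.

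| Overlap | Estimator | Sample size | Risk |
|---|---|---|---|
| $\omega=0$ | an explicit convex penalty | $n\ge Cd^3L^5$ | $\le C(d+L\log^3L)/n$ |
| $\omega\ge1$ | every convex penalty | $n\le L^k$, $1\le k\le\sqrt L/8$ | $\ge C^{-k}$ |
| $\omega\ge1$ | every convex penalty | $n\ge e^{C\omega L}$, $L\ge C$ | $\ge e^{c\omega L}/n$ |
| $\omega\ge1$ | some convex penalty | $n\ge de^{C\omega L}$ | $\le de^{C\omega L}/n$ |
| any | thresholding | $n\ge d$ | $\le C(d+L^2\log L)/n$ |

The reason is geometric. Even under an orthonormal design, the constraints $\langle w_a,w_b\rangle=0$ interact through the map $N\mapsto\Gamma N+N\Gamma$, where $\Gamma=W^\top W$. For disjoint groups, this map does not mix pairs within groups with pairs across groups. With one shared task it does. A convex penalty must then make its kink at one constraint dominate a sum of many other kinks, and this demand compounds.

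Section 2 reviews related work, and Section 3 states the problem. Section 4 introduces the penalty for disjoint groups. Section 5 presents the performance bounds, Section 6 constructs the hard instances, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Related work

*Orthogonality penalties.* FMTL combines the trace norm of Argyriou et al. [4] with an orthogonality term in the spirit of Romera-Paredes et al. [5]. Zhou et al. [6] penalized the absolute inner products between tasks. With equal weights, their penalty is convex only after adding a ridge term $L-1$ times as large. Jalali et al. [7] studied the convexity and optimization of the general class of variational Gram functions, to which our penalty for disjoint groups belongs. To our knowledge, the cost of preserving an unknown orthogonality pattern has not been determined. We do not use Theorem 3 of [1] as a benchmark: its constant $\kappa_2$ is the infimum over a cone of a ratio that is homogeneous of degree $-1$, and so equals zero.

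*Recovery of zeros.* Conditions of irrepresentable type are necessary for selection by the lasso [8] and by decomposable penalties [9], and nonconvex penalties can avoid them [10]. Our lower bound can be read as an iterated irrepresentable condition that applies to every convex penalty. Block-diagonal patterns are known to be special for the graphical lasso [11], and Carmichael [12] recovers them with a nonconvex penalty. Our thresholding benchmark adapts covariance thresholding [13].

*Limits of convexity.* Bellec [14] and Celentano and Montanari [15] proved lower bounds for broad classes of convex penalties in linear regression. Those bounds concern prediction and estimation error, with no requirement of exact zeros. Our arguments are also related to the length of trajectories of unrestricted projections onto subspaces, studied by Güntürk and Thao [16].

## 3. Formulation

Let $3\le L\le d\le n$. Task $l$ has a design $X_l\in\mathbb R^{d\times n}$ with $X_lX_l^\top=nI$. Its responses are $X_l^\top w_l$ plus independent standard Gaussian noise. The least squares estimates form the matrix
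$$Y=W+\tau Z,\qquad \tau=n^{-1/2},$$
where $W=[w_1,\dots,w_L]$ and $Z$ has independent standard Gaussian entries. Penalized least squares becomes
$$\hat W=D(Y)=\arg\min_V\ \tfrac12\|V-Y\|_F^2+\Omega(V).\tag{1}$$
A *convex penalty* is any proper closed convex function $\Omega$. It may depend on everything except $W$ and the responses. We assume neither symmetry nor computability.

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\mathcal W$ be the set of $d\times L$ matrices with all $L$ singular values in $[1/2,2]$, and define
$$\mathcal R(\hat W)=\sup_{W\in\mathcal W}\mathbb E\|\hat W-W\|^2 .$$
Every estimator has $\mathcal R\ge cd/n$, by the standard bound for a normal mean in a ball, applied to one column.

**Definition 1.** Let $0\le\omega\le L-2$. An *$\omega$-split* is a pair of disjoint sets of tasks $A,B$ that together omit at most $\omega$ tasks. A matrix *respects* the split if its columns in $A$ are orthogonal to its columns in $B$. An estimator is *$(\omega,\delta)$-separating* if, for every $W\in\mathcal W$, with probability at least $1-\delta$ it respects all the $\omega$-splits that $W$ respects.

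The omitted tasks are the ones shared by the two groups. For $\omega=0$, the definition asks that mutually orthogonal groups, however many there are, stay orthogonal. No lower bound is imposed on the nonzero correlations of $W$.

## 4. Optimization and analysis

We first record why the FMTL penalty has to be replaced.

**Proposition 1.** *For any $W$ and any $\alpha,\beta\ge0$, the FMTL estimate almost surely is either zero or has no two orthogonal columns.*

**Proof.** The laws of $Y$ for different $W$ have the same null sets, so take $W=0$. The penalty equals $\sum_i(\alpha\sigma_i+\beta\sigma_i^4)$, a function of the singular values. Hence the law of $\hat W^\top\hat W$ is invariant under orthogonal conjugation. Almost surely, then, this matrix has no zero off-diagonal entry unless it is a multiple of $I$. The singular values of $Y$ are almost surely distinct, and FMTL transforms them by a function that is strictly increasing where it is positive. So $\hat W^\top\hat W$ is a multiple of $I$ only if $\hat W=0$. □

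For disjoint groups we use a penalty that acts at several scales. Let $\lambda=C_0\tau\sqrt{L\log L}$ for a large absolute constant $C_0$. Put $J=\lceil\log_2(2L)\rceil$ and $\nu=(J+1)\lambda$. Define sets of symmetric $L\times L$ matrices by
$$\mathcal K_j=\{M:\ \|M\|\le\lambda,\ \max_{l,m}|M_{lm}|\le2^{-j}\lambda\},\qquad \mathcal K=\mathcal K_0+\dots+\mathcal K_J,$$
and set
$$\Omega_0(V)=\tfrac12\max_{M\in\mathcal K}\langle\nu I+M,\ V^\top V\rangle.\tag{2}$$
This function is convex because $0\preceq\nu I+M\preceq2\nu I$ for all $M\in\mathcal K$.

**Algorithm 1.** Convex separation of disjoint groups.

1. Minimize $\operatorname{tr}\big(Y^\top Y((1+\nu)I+M)^{-1}\big)$ over $M=\sum_jM_j$ with $M_j\in\mathcal K_j$.
2. Return $\hat W=Y((1+\nu)I+M)^{-1}$.

By a Schur complement, Step 1 is a semidefinite program of polynomial size.

**Lemma 1.** *If $Y=V((1+\nu)I+M)$ and $M$ maximizes $\langle\,\cdot\,,V^\top V\rangle$ over $\mathcal K$, then $V$ solves (1) with penalty $\Omega_0$. Algorithm 1 returns this solution. If $Y^\top Y$ is block diagonal, all the $M_j$ can be chosen block diagonal with the same blocks.*

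**Proof.** The convex quadratic in (2) indexed by $M$ lies below $\Omega_0$ and touches it at $V$. Hence $Y-V=V(\nu I+M)$ is a subgradient at $V$, which proves the first claim. The objective in Step 1 has gradient $-\hat W^\top\hat W$, which gives the second. For the third, average the $M_j$ over conjugation by sign matrices that are constant on blocks. These conjugations preserve both the convex objective and each $\mathcal K_j$. □

## 5. Performance bounds

For disjoint groups, exact separation costs at most a logarithmic factor.

**Theorem 1.** *If $n\ge Cd^3L^5$, Algorithm 1 is $(0,1/L)$-separating and*
$$\mathcal R(\hat W)\le C\,\frac{d+L\log^3L}{n}.$$

The algorithm needs neither the number of groups nor their sizes. The next theorem shows that no comparable guarantee survives overlap.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $1\le\omega\le L-2$, and suppose that the estimator (1), with any convex penalty, is $(\omega,\delta_0)$-separating.*

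*(a) If $n\le L^k$ for an integer $1\le k\le\sqrt L/8$, then $\mathcal R(\hat W)\ge C^{-k}$.*

*(b) If $L\ge C$ and $n\ge e^{C\omega L}$, then $\mathcal R(\hat W)\ge e^{c\omega L}/n$.*

By part (a), a separating convex penalty is inconsistent for every sample size polynomial in $L$, even when only one task may be shared. Independent least squares has risk $O(d/n)$, so the penalty can do far worse than no transfer at all. The exponent in part (b) has the right order.

**Theorem 3.** *If $1\le\omega\le L-2$ and $n\ge de^{C\omega L}$, some convex penalty is $(\omega,1/L)$-separating and has $\mathcal R(\hat W)\le de^{C\omega L}/n$.*

The exponential cost disappears once we leave the class (1).

**Proposition 2.** *Let $\tilde\Gamma$ be $Y^\top Y$ with its off-diagonal entries of magnitude at most $t=C\tau\sqrt{\log L}$ set to zero. Put $\hat W=Y(Y^\top Y)^{-1/2}\tilde\Gamma^{1/2}$ if $\tilde\Gamma\succeq0$, and $\hat W=0$ otherwise. This estimator is $(\omega,1/L)$-separating for every $\omega$, and $\mathcal R(\hat W)\le C(d+L^2\log L)/n$.*

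**Proof.** Write $y_a,z_a$ for the columns of $Y,Z$. If $w_a\perp w_b$, then $\langle y_a,y_b\rangle=\tau\langle z_a,w_b\rangle+\tau\langle y_a,z_b\rangle$. Since $n\ge d\ge L$, we have $\max_a|y_a|\le C$ with probability at least $1-1/(2L)$. Gaussian tail bounds and a union bound now give separation.

Next, $\|\tilde\Gamma-Y^\top Y\|\le Lt$. If $\tau\|Z\|+Lt\le1/16$, then $Y^\top Y\succeq I/16$, so $\tilde\Gamma\succeq0$ and $\|\hat W-Y\|\le4Lt$. Otherwise we use $\|\hat W\|^2\le\|Y\|^2+Lt$. In both cases $\|\hat W-W\|\le C(\tau\|Z\|+Lt)$. □

## 6. Hard instances

Fix a Gram matrix $\Gamma_0=\Gamma_1\oplus\Gamma_2\oplus I$ with spectrum in $[1/2,2]$. Call the tasks of the first two blocks *left* and *right*, and let $\ell$ be the number of left tasks. On matrices indexed by left–right pairs, define
$$\mathcal LX=\Gamma_1X+X\Gamma_2 .$$
This operator is symmetric, with spectrum in $[1,4]$.

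Choose disjoint sets $\mathcal E$ and $\mathcal H$ of left–right pairs. For $u\in\mathbb R^{\mathcal E}$, let $X(u)$ be the unique matrix supported on $\mathcal E\cup\mathcal H$ that equals $u$ on $\mathcal E$ and satisfies $\mathcal LX(u)=0$ on $\mathcal H$. Let $N(u)$ be its symmetric $L\times L$ extension by zeros, and put
$$\Gamma(u)=\Gamma_0+\Gamma_0N(u)+N(u)\Gamma_0 .$$
Only left–right correlations vary with $u$. They vanish on $\mathcal H$, and on $\mathcal E$ they equal $\Sigma u$ for a symmetric matrix $\Sigma$, a Schur complement of the restriction of $\mathcal L$ to $\mathcal E\cup\mathcal H$.

**Definition 2.** These data form an *$\omega$-ladder* of depth $k\ge1$ and width $h$ if the following hold.

* **(L1)** For every $u$, each pair in $\mathcal H$, and each $e\in\mathcal E$ with $(\Sigma u)_e=0$, contains a task that has nonzero entries in $\Gamma(u)$ with at most $\omega$ other tasks.
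* **(L2)** There is a partition $\mathcal E=\mathcal E_0\cup\dots\cup\mathcal E_k$ such that $\Sigma=aI+bR$, with $3/2\le a\le2$ and $2^{-15}\le b\le1/8$. The only nonzero blocks of $R$ are $R_{j-1,j}=R_{j,j-1}^\top=Q_j$. Each $Q_j$ is orthogonal, and each of its columns has exactly $h$ nonzero entries, all equal to $\pm h^{-1/2}$.

A task that is correlated with at most $\omega$ others forms an $\omega$-split with the set of tasks orthogonal to it. So a separating estimator must return zero on all the pairs in (L1).

**Lemma 2.** *There are absolute constants $\delta_0>0$ and $C_1$ with the following property. Suppose an $\omega$-ladder exists with $h\ge C_1^2$ and $(C_1^2h)^k\le n$. Then every $(\omega,\delta_0)$-separating convex penalty has*
$$\mathcal R(\hat W)\ge\frac{(h/C_1^2)^k}{\ell\,n}.$$

We give two ladders. Let $h$ be a power of two, and let $U$ be the normalized symmetric Hadamard matrix of order $h$. Let $R_p$ be the Kronecker product of the adjacency matrix of a path on $p$ vertices with $U$, so that $\|R_p\|\le2$.

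### 6.1. One shared task

Take two left tasks $z,z'$. The right tasks are $(k+1)h$ *leaves* followed by $(k+1)h$ *core* tasks. Set
$$\Gamma_1=\begin{pmatrix}1&1/4\\1/4&1\end{pmatrix},\qquad \Gamma_2=\begin{pmatrix}I&I/4\\I/4&\Gamma_c\end{pmatrix},\qquad \Gamma_c=\Big(\tfrac12I-\tfrac1{32}R_{k+1}\Big)^{-1}-\tfrac{31}{32}I .$$
The spectrum of $\Gamma_c$ lies in $[0.8,1.32]$, so that of $\Gamma_0$ lies in $[1/2,2]$. Let $\mathcal E$ pair $z$ with the leaves, and let $\mathcal H$ pair $z'$ with all right tasks.

Task $z'$ is correlated only with $z$. A leaf that is orthogonal to $z$ is correlated only with its own core task. Thus (L1) holds with $\omega=1$.

Row $z$ of $X(u)$ is $(u^\top,0)$, so row $z'$ is $-\frac14(u^\top,0)(I+\Gamma_2)^{-1}$. The leaf block of $(I+\Gamma_2)^{-1}$ is $\frac12I+\frac1{64}(\Gamma_c+\frac{31}{32}I)^{-1}$. Therefore
$$\Sigma=(2-2^{-5}-2^{-11})I+2^{-15}R_{k+1}.$$
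This gives a $1$-ladder with $\ell=2$ whenever $2+2(k+1)h\le L$.

### 6.2. Many shared tasks

Suppose $\omega\ge4h$. Put $p=\lfloor L/(2h)\rfloor$ and $q=\lfloor\omega/(2h)\rfloor$, and take $\Gamma_1=I+R_p/8$, $\Gamma_2=I+R_q/8$ and $\mathcal H=\emptyset$. Each left task is correlated with at most $2h+qh\le\omega$ others, so (L1) holds.

The left–right pairs form a $p\times q$ grid of cells, each containing $h^2$ pairs. The operator $\mathcal L$ has diagonal blocks $2I$. It couples adjacent cells by $(U\otimes I)/8$ or $(I\otimes U)/8$, and couples no others. Taking every second row of the grid and joining these rows at alternate ends gives an induced path with at least $pq/2$ cells. Its cells are the sets $\mathcal E_0,\dots,\mathcal E_k$ of an $\omega$-ladder with $pq/2\le k+1\le pq$.

## 7. Conclusion

We have studied whether a convex penalty can keep unrelated task groups exactly orthogonal without knowing the groups. In our model it can do so at nearly the minimax risk when the groups are disjoint. When they may share $\omega\ge1$ tasks, it cannot be consistent with a number of samples polynomial in $L$, and its best large-sample risk for $d=L$ is $e^{\Theta(\omega L)}/n$.

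The lower bound uses uniformity over weak correlations. It does not cover data-dependent tuning or post-processing of the minimizer. The upper bounds assume full rank and orthonormal designs, and we have not optimized the sample size in Theorem 1. Extending that theorem to low-rank models is a natural next step.

## Appendix A. Proof of Theorem 1

Fix $W\in\mathcal W$. Its *blocks* are the connected components of the graph of its nonzero correlations. Let $\mathcal N$ be the space of symmetric matrices whose diagonal blocks vanish. We first show that $\mathcal K$ has room for noise between blocks, whatever happens inside them.

**Lemma 3.** *Fix block-diagonal matrices $M_j\in\mathcal K_j$. Let $N\in\mathcal N$ be centered Gaussian, with $\operatorname{Var}\langle E,N\rangle\le4\tau^2\|E\|_F^2$ for all $E$. Then $\sum_jM_j+N\in\mathcal K$ with probability at least $1-1/(3L)$.*

**Proof.** Let $P_j$ project onto the eigenvectors of $M_j$ whose eigenvalues exceed $\lambda/2$ in magnitude. Define
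$$S_0=N,\qquad N_j=(I-P_j)S_j(I-P_j),\qquad S_{j+1}=S_j-N_j .$$
Each $P_j$ is block diagonal, so all these matrices lie in $\mathcal N$. Since $\|M_J\|\le L2^{-J}\lambda\le\lambda/2$, we have $P_J=0$ and hence $N=\sum_jN_j$.

The map $S_j\mapsto S_{j+1}$ is an orthogonal projection in the Frobenius inner product, so every $S_j$ satisfies the same variance bound as $N$. Moreover,
$$|P_je_l|\le\frac2\lambda|M_je_l|\le2^{1-j}\sqrt L .$$
Thus each entry of $S_{j+1}=P_jS_j+(I-P_j)S_jP_j$ has standard deviation at most $8\tau2^{-j}\sqrt L$. For $C_0$ large, Gaussian tail bounds and a net of the sphere show that, with probability at least $1-1/(3L)$,
$$\|S_j\|\le\lambda/2\quad\text{and}\quad\max_{l,m}|(S_j)_{lm}|\le2^{-j-1}\lambda\qquad\text{for all }j.$$
For $j=0$ the second bound follows from the first.

On this event the entries of $N_j=S_j-S_{j+1}$ have magnitude at most $2^{-j}\lambda$. The same holds for $M_j+N_j$, because the two summands have disjoint supports. The matrix $M_j+N_j$ acts as $M_j$ on the range of $P_j$, and has norm at most $\lambda/2+\lambda/2$ on its orthogonal complement. Hence $M_j+N_j\in\mathcal K_j$. □

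**Proof of Theorem 1.** Step 2 of the algorithm gives, for every input $Y$,
$$\|D(Y)-W\|\le\|Y-W\|+4\nu.\tag{A.1}$$
This proves the risk bound.

For separation, we change variables so that the independence needed in Lemma 3 is exact. Decompose $\tau Z=\xi+WN$, with $N\in\mathcal N$ and $\xi$ orthogonal to $W\mathcal N$. Then $\xi$ and $N$ are independent, and $W^\top\xi+\xi^\top W$ is block diagonal. The matrix $N$ satisfies the variance bound of Lemma 3 because $\|N\|_F\le2\|WN\|_F$.

Work in the Frobenius ball of radius $\varrho=2\tau\sqrt{dL}$, which contains $\tau Z$ with probability at least $1-1/(3L)$. With $V=W+\xi$, put
$$T(\xi)=V(V^\top V)^{-1/2}\big(\operatorname{bd}(V^\top V)\big)^{1/2},$$
where $\operatorname{bd}$ keeps the diagonal blocks. The Gram matrix of $T(\xi)$ is block diagonal. The map $T$ has second derivative bounded by an absolute constant, and $T(\xi)=W+\xi+O(\|\xi\|_F^2)$.

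By Lemma 1, $T(\xi)=D(T(\xi))\,((1+\nu)I+M(\xi))$, where $M(\xi)$ is a sum of block-diagonal members of the sets $\mathcal K_j$. This identity determines $M(\xi)$ as a continuous function of $\xi$. It also shows that $D(T(\xi))$ has a block-diagonal Gram matrix. Let $\mathcal A$ be the set of points $\xi+WN$ in the ball for which $M(\xi)+N\in\mathcal K$. By Lemma 3, $\Pr(\tau Z\in\mathcal A)\ge1-2/(3L)$.

Define
$$\Psi(\xi+WN)=T(\xi)+D(T(\xi))N-W .$$
On $\mathcal A$, adding $N$ to $M(\xi)$ does not change its inner product with a block-diagonal matrix, so $M(\xi)+N$ is still a maximizer in Lemma 1. Hence $D(W+\Psi(\xi+WN))=D(T(\xi))$. The estimate therefore separates the blocks whenever $\tau Z\in\Psi(\mathcal A)$.

Since $D$ is nonexpansive, (A.1) shows that $\Psi-\mathrm{id}$ is $\theta$-Lipschitz on the ball, with $\theta=C(\varrho+\nu)\le C\tau\sqrt{dL}$. Also $\Psi(0)=0$. So $\Psi$ is injective, has Jacobian determinant at least $(1-\theta)^{dL}$, and increases norms by a factor of at most $1+\theta$. Comparing Gaussian densities gives
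$$\Pr(\tau Z\in\Psi(\mathcal A))\ge(1-C\theta dL)\Pr(\tau Z\in\mathcal A).$$
This is at least $1-1/L$ when $n\ge Cd^3L^5$. □

## Appendix B. Proof of Theorem 2

Fix an $\omega$-ladder and an $(\omega,\delta_0)$-separating convex penalty with risk $\varepsilon^2\le1$. The first lemma turns the estimator into a potential function on the ladder.

**Lemma 4.** *Let $\varrho,\delta_0\le c$, and put $\eta=C(\varepsilon+\varrho)$ and $\delta'=C\delta_0^{1/4}$. On the ball $|u|\le\varrho$ there are a $C\varepsilon\sqrt\ell$-Lipschitz function $\psi$ and an $\eta$-Lipschitz vector field $\zeta$ with the following property. Put*
$$B(u,v)=\psi(u+v)-\psi(u)-\langle\zeta(u),v\rangle .$$
*If $u$ and $u+v$ lie in the ball, and $\Sigma u$ vanishes on the support of $v$, then*
$$B(u,v)\ge-\delta'\tau|v|-\eta|v|^2,\tag{B.1}$$
$$B(u,v)\ge(\tfrac12-\delta'-\eta)\tau^2\qquad\text{when }|v|=\tau.\tag{B.2}$$

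**Proof.** *The potential.* Let $E_\Omega(Y)$ be the minimum value in (1). It is a convex function of $Y$ with gradient $Y-D(Y)$, and both $D$ and $\mathrm{id}-D$ are nonexpansive. Let $O$ be a Haar orthogonal $d\times d$ matrix, independent of $Z$, and put
$$F(W)=\mathbb E\,E_\Omega(O(W+\tau Z)),\qquad \tilde W=O^\top D(O(W+\tau Z)),\qquad\Delta=\tilde W-W .$$
For each fixed $O$, the estimator $\tilde W$ has the same risk and separation guarantees as $\hat W$. For fixed $O$ and $Z$, the error $\Delta$ is a $1$-Lipschitz function of $W$ in Frobenius norm.

The function $F$ is convex and invariant under left rotations, so $F(W)=\phi(W^\top W)$. With $M=2\nabla\phi$, we have $WM=\nabla F(W)=-\mathbb E\Delta$. Hence $\|M\|\le2\varepsilon$ on $\mathcal W$.

Represent a Gram matrix $\Gamma$ by $W=\Gamma^{1/2}$, padded with zero rows. This representation is $1$-Lipschitz on Gram matrices with spectrum in $[1/4,4]$. It follows that $M$ is $C$-Lipschitz in $\Gamma$, and that $K=\mathbb E\Delta^\top\Delta$ is $2\varepsilon$-Lipschitz, all in Frobenius norm. Convexity of $F$ gives
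$$\phi(\Gamma')\ge\phi(\Gamma)+\tfrac12\langle M,\Gamma'-\Gamma\rangle-\varepsilon\|\Gamma'-\Gamma\|_F^2.\tag{B.3}$$
Expanding $\tilde W=W+\Delta$ gives
$$\mathbb E\tilde W^\top\tilde W=\Gamma-\Gamma M-M\Gamma+K.\tag{B.4}$$

By (L2), $I\preceq\Sigma\preceq3I$. Also $\|X(v)\|_F^2\le\langle X(v),\mathcal LX(v)\rangle=v^\top\Sigma v$, so $\|N(v)\|_F\le C|v|$. Thus $\Gamma(u)$ has spectrum in $[1/4,4]$ on the ball, and we may set $\psi(u)=\phi(\Gamma(u))$. Then
$$\langle\nabla\psi(u),v\rangle=\tfrac12\langle\Gamma_0M+M\Gamma_0,\ N(v)\rangle .$$
Since $N(v)$ has rank at most $2\ell$, this proves the Lipschitz bound on $\psi$.

By (B.4), $\nabla\psi(u)=\Sigma u-g(u)+\zeta(u)$, where, with $\Gamma=\Gamma(u)$,
$$\langle g(u),v\rangle=\tfrac12\mathbb E\langle\tilde W^\top\tilde W,N(v)\rangle,$$
$$\langle\zeta(u),v\rangle=\tfrac12\langle K-(\Gamma-\Gamma_0)M-M(\Gamma-\Gamma_0),\ N(v)\rangle .$$
The bounds on $K$ and $M$ show that $\zeta$ is $\eta$-Lipschitz.

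*The effect of separation.* Let $v$ be a unit vector on whose support $\Sigma u$ vanishes. We claim that, within the ball,
$$|\langle g(u+tv),v\rangle|\le\delta'\tau\qquad\text{for }|t|\le\tau.\tag{B.5}$$
Condition on $O$, and let $\chi=\frac12\langle\tilde W^\top\tilde W,N(v)\rangle$. At parameter $u$, condition (L1) gives $\Pr(\chi\ne0)\le\delta_0$. Moving to $u+tv$ shifts the mean of the data by at most $C\tau$ in Frobenius norm. Applying Cauchy–Schwarz to the likelihood ratio, the new probability $\pi=\Pr(\chi\neq0)$ satisfies $\pi\le C\sqrt{\delta_0}\le1/2$.

The Gaussian Poincaré inequality gives
$$\operatorname{Var}\chi\le\tau^2\,\mathbb E\|\tilde W\|^2\,\|N(v)\|_F^2\le C\tau^2 .$$
From $(\mathbb E\chi)^2\le\pi\,\mathbb E\chi^2$ we obtain $(\mathbb E\chi)^2\le2\pi\operatorname{Var}\chi$. Averaging over $O$ proves (B.5).

Inequality (B.1) follows from (B.3) and (B.5) with $t=0$. Inequality (B.2) follows by integrating $\nabla\psi$ from $u$ to $u+v$, using (B.5) and $\Sigma\succeq I$. □

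**Proof of Lemma 2.** We may assume that $\varepsilon^2\le(h/C_1^2)^k/n$, since otherwise there is nothing to prove. Then $\varepsilon\le C_1^{-2k}$.

*Directions.* Put $d_0=a$ and $d_j=a-b^2/d_{j-1}$, so that $1\le d_j\le a$. Let $\mathbf 1_e$ denote a coordinate vector. For $e\in\mathcal E_0$ set $v_e=\mathbf 1_e$, and for $e\in\mathcal E_j$ with $j\ge1$ set
$$v_e=\mathbf 1_e-\frac b{d_{j-1}}\sum_{f\in\mathcal E_{j-1}}Q_j(f,e)\,v_f .$$
Write $\mathcal E_{<j}=\bigcup_{i<j}\mathcal E_i$. The vector $v_e$ is supported on $\{e\}\cup\mathcal E_{<j}$. By induction, using the orthogonality of $Q_j$,
$$\Sigma v_e=0\ \text{ on }\mathcal E_{<j},\qquad\Sigma v_e=d_j\mathbf 1_e\ \text{ on }\mathcal E_j.\tag{B.6}$$
In particular, the vectors of one level are $\Sigma$-orthogonal, and $|\sum_{e\in\mathcal E_j}x_ev_e|\le\sqrt2\,|x|$.

*Scales.* Define
$$r_j=\tau\Big(\frac{a\sqrt h}b\Big)^j\frac{d_0}{d_j},\qquad I_j=\frac{\tau^2}4\Big(\frac h2\Big)^j .$$
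Then $\sqrt h\,r_{j-1}\le r_j/8$ and $r_k\le2(2^{16}/C_1)^k$. Apply Lemma 4 with $\varrho=4r_k$. For any prescribed absolute constant $C_2$, taking $\delta_0$ small and $C_1$ large ensures that $\delta',\eta\le1/8$ and
$$C_2(\delta'\tau r_j+\eta r_j^2)\le I_j\qquad(1\le j\le k).\tag{B.7}$$
Indeed, $\tau r_j/I_j\le8(2^{17}/\sqrt h)^j$ and $r_j^2/I_j\le16\cdot2^{33j}$, while $\eta\le C(2^{16}/C_1)^k$.

*Induction.* We claim that if $e\in\mathcal E_j$, $|u|\le2\sum_{j<i\le k}r_i$, and $\Sigma u$ vanishes on $\{e\}\cup\mathcal E_{<j}$, then
$$B(u,\pm r_jv_e)\ge I_j.\tag{B.8}$$
For $j=0$ this follows from (B.2). For $j\ge1$, let $s=\pm r_j$ and $s'=sd_j/a$, and decompose
$$sv_e=(s-s')v_e+\sum_fy_f+s'\mathbf 1_e,\qquad y_f=-\frac{bs'}{d_{j-1}}Q_j(f,e)\,v_f .$$
Exactly $h$ of the vectors $y_f$ are nonzero, and each of these equals $\pm r_{j-1}v_f$.

Walk from $u$ by the first term, then by the $y_f$ one at a time, and then by the last term. The walk stays within $2r_j$ of $u$. If step $x_t$ starts at $u_t$, then
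$$B(u,sv_e)=\sum_tB(u_t,x_t)+\sum_t\langle\zeta(u_t)-\zeta(u),x_t\rangle.\tag{B.9}$$
Inequality (B.1) applies to the first step. By (B.6), the induction hypothesis applies to every middle step, in any order. The last step starts at $u+sv_e-s'\mathbf 1_e$, whose image under $\Sigma$ has $e$-coordinate $sd_j-s'a=0$. So (B.1) applies to the last step as well.

We choose the order of the middle steps to control the second sum in (B.9). When $i$ of them remain, their average has norm at most $\sqrt2\,r_{j-1}/\sqrt i$. One of them therefore contributes at least $-2\sqrt2\,\eta r_jr_{j-1}/\sqrt i$, and we take it next. These contributions total at least $-\eta r_j^2$, and the last step contributes at least $-2\eta r_j^2$. Hence, for an absolute constant $C_2$,
$$B(u,sv_e)\ge hI_{j-1}-C_2(\delta'\tau r_j+\eta r_j^2)\ge I_j,$$
by (B.7) and $hI_{j-1}=2I_j$. This proves (B.8).

*Conclusion.* Add the two instances of (B.8) at $u=0$ and $j=k$. The terms involving $\zeta(0)$ cancel, so
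$$2I_k\le\psi(r_kv_e)+\psi(-r_kv_e)-2\psi(0)\le C\varepsilon\sqrt\ell\,r_k .$$
Therefore $\varepsilon\sqrt\ell\ge c\tau(\sqrt h/2^{17})^k\ge\tau(\sqrt h/C_1)^k$. □

**Proof of Theorem 2.** (a) If $n^{1/(2k)}<2C_1^4$, the general bound $\mathcal R\ge cd/n$ suffices. Otherwise let $h$ be the largest power of two not exceeding $n^{1/(2k)}/C_1^2$. Then $C_1^2\le h\le\sqrt L$ and $2+2(2k+1)h\le L$. The ladder of Section 6.1, with depth $2k$, gives
$$\mathcal R(\hat W)\ge\frac{(h/C_1^2)^{2k}}{2n}\ge\tfrac12(2C_1^4)^{-2k}.$$

(b) Let $h$ be the smallest power of two that is at least $4C_1^2$. Use Section 6.2 if $\omega\ge4h$, and otherwise use Section 6.1 with the largest possible depth. In both cases $c\omega L\le k\le C\omega L$. Lemma 2 gives $\mathcal R(\hat W)\ge4^k/(Ln)\ge e^{c\omega L}/n$. □

## Appendix C. Proof of Theorem 3

Identify a split $(A,B)$ with the set of pairs that have one task in $A$ and the other in $B$. Let $\mathcal T$ consist of all unions of $\omega$-splits, including the empty set. Put $m=2(\omega+1)L$.

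**Lemma 5.** *Every chain $T_0\subsetneq\dots\subsetneq T_t$ in $\mathcal T$ has $t\le m$.*

**Proof.** Choose $e_i\in T_i\setminus T_{i-1}$, and view these pairs as the edges of a graph. In any subgraph, the edge of smallest index lies in a split that contains no later edge. Deleting that edge and at most $\omega$ other vertices therefore separates its endpoints. So no subgraph is $(\omega+2)$-connected. Mader's theorem states that a graph of average degree at least $4j$ has a $(j+1)$-connected subgraph [17, Theorem 1.4.3]. Taking $j=\omega+1$ gives the claim. □

For $S\in\mathcal T$, put $a_S=64^t$, where $t$ is the greatest length of a chain ending at $S$. Then $1\le a_S\le64^m$, and $a_{S'}\ge64a_S$ whenever $S\subsetneq S'$.

Let $\Gamma$ have spectrum in $[1/8,8]$, and let $\gamma$ list its off-diagonal entries, one for each pair. Let $G$ be the compression of $N\mapsto\Gamma N+N\Gamma$ to these coordinates. Its spectrum lies in $[1/4,16]$. In the norm $|x|_G=(x^\top G^{-1}x)^{1/2}$, the map
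$$\Pi_Sx=G_{\cdot S}G_{SS}^{-1}x_S$$
is the orthogonal projection with kernel $\{x:x_S=0\}$. Put $\rho_S(x)=|\Pi_Sx|_G$. Then
$$|x_S|/4\le\rho_S(x)\le2|x_S|,\qquad\rho_{S\cup T}\le8(\rho_S+\rho_T).\tag{C.1}$$
Define seminorms by $f_\emptyset=0$ and, for nonempty $U\in\mathcal T$,
$$f_U(x)=\max_{S\in\mathcal T,\ S\subsetneq U}\Big\{\sqrt{a_U^2+a_S^2}\ |(\Pi_U-\Pi_S)x|_G+f_S(x)\Big\}.$$

**Lemma 6.** *We have $a_U\rho_U\le f_U\le2a_U\rho_U$. For $T\subseteq U$ in $\mathcal T$,*
$$f_U(x)\ge f_U(x-\Pi_Tx)+\rho_T(x).$$

**Proof.** We use induction on $U$. The term $S=\emptyset$ gives the lower bound. By Cauchy–Schwarz, the term indexed by $S$ is at most $\sqrt{a_U^2+5a_S^2}\,\rho_U$, which gives the upper bound.

Let $y=x-\Pi_Tx$. If $\rho_U(y)=0$, the last claim follows from $f_U\ge\rho_T$. Otherwise normalize so that $\rho_U(y)=1$. Let $S$ attain the maximum for $y$, and put $t=a_S/a_U\le1/64$ and $\theta=\rho_S(y)$. The bounds just proved give
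$$1\le\sqrt{(1+t^2)(1-\theta^2)}+2t\theta\le1+\tfrac12(t^2-\theta^2)+2t\theta,$$
so $\theta\le5t$.

Suppose $T\not\subseteq S$. By (C.1), $\rho_{S\cup T}(y)\le40t<1$, so $S\cup T\ne U$. The term indexed by $S\cup T$ is at least
$$a_U\sqrt{(1+64^2t^2)(1-40^2t^2)}>a_U\sqrt{1+5t^2},$$
which contradicts the choice of $S$. Thus $T\subseteq S$, and $(\Pi_U-\Pi_S)x=(\Pi_U-\Pi_S)y$. The induction hypothesis for $f_S$ completes the proof. □

**Proof of Theorem 3.** *The penalty.* Let $r=c_1\,64^{-2m}$ for a small absolute constant $c_1$, and define
$$\Phi(\Gamma)=\max_{S\in\mathcal T}\big\{a_S^2r-\rho_S(\gamma)^2/r+f_S(\gamma)\big\}.\tag{C.2}$$
Unfold the recursion for $f_S$, and write each norm as $|x|_G=\max_{|\xi|=1}\langle\xi,G^{-1/2}x\rangle$. This expresses $\Phi$ as a maximum of smooth functions $\Phi_i$ on the convex set $\{I/8\preceq\Gamma\preceq8I\}$. Their first and second derivatives are bounded by $e^{Cm}$.

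Let $\mathcal W'$ consist of the matrices $V$ whose Gram matrices lie in this set. By Taylor's formula, for a suitable $\mu\le e^{Cm}$, each function $\Phi_i(V^\top V)+\mu\|V\|_F^2$ lies, on $\mathcal W'$, above all of its tangent planes at points of $\mathcal W'$. Let $\Omega$ be the supremum of all these planes, multiplied by $\Lambda=C_3\tau\sqrt{dL}$ for a large constant $C_3$. Then $\Omega$ is convex and $\Lambda e^{Cm}$-Lipschitz, and
$$\Omega(V)=\Lambda\big(\Phi(V^\top V)+\mu\|V\|_F^2\big)\qquad\text{on }\mathcal W'.$$
The Lipschitz bound shows that $\Delta=\hat W-W$ satisfies $\|\Delta\|_F\le\tau\|Z\|_F+\Lambda e^{Cm}$. This proves the risk bound.

*Separation.* Suppose that $\|Z\|_F\le2\sqrt{dL}$, which has probability at least $1-1/L$. Let $T\in\mathcal T$ be the union of the splits respected by $W$. Evaluate $\Gamma,G,\gamma$ at $\hat W$, and abbreviate $\rho_S=\rho_S(\gamma)$. For $n\ge de^{C\omega L}$ with $C$ large, $\hat W$ is interior to $\mathcal W'$, and
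$$\rho_T\le C\|\Delta\|_F\le r/8,\qquad\|\Delta\|_F^2\le\Lambda/C_3 .$$

Let $S$ attain the maximum in (C.2). Its term is positive, so Lemma 6 gives $\rho_S\le3a_Sr$, and the term is at most $2a_S^2r$. If $T\not\subseteq S$, then $\rho_{S\cup T}\le32a_Sr$, and the term indexed by $S\cup T$ is at least $(64^2-32^2)a_S^2r$. Hence every maximizing $S$ contains $T$.

Let $N$ be the symmetric matrix supported on $T$ with entries $G_{TT}^{-1}\gamma_T$. Then $\|N\|_F\le C\rho_T$ and $\langle\Gamma,N\rangle=2\rho_T^2$. Move $\hat W$ in the direction $-\hat WN$, so that $\gamma$ has velocity $-\Pi_T\gamma$. We bound the one-sided derivative of each part of the objective.

* With $G$ fixed, Lemma 6 and the convexity of $f_S$ show that each maximizing term of (C.2) has derivative at most $-\rho_T+2\rho_T^2/r\le-\frac34\rho_T$.
* That term depends on $\gamma$ only through $\gamma_S$. The variation of $G$ therefore adds at most $C(a_S\rho_S+\rho_S^2/r)\rho_T\le Ca_S^2r\rho_T\le\rho_T/4$.
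* The derivative of $\|V\|_F^2$ is $-4\rho_T^2\le0$.
* Since $\langle W^\top W,N\rangle=0$, we have $\langle\Delta,\hat WN\rangle=\rho_T^2+\frac12\langle\Delta^\top\Delta,N\rangle$. So the loss has derivative at most $C(\|\Delta\|_F^2+\tau\|Z\|_F)\rho_T$, which is at most $\Lambda\rho_T/4$ for $C_3$ large.

The objective thus has derivative at most $-\Lambda\rho_T/4$. Since $\hat W$ is a minimizer, $\rho_T=0$, and $\hat W$ respects every split in $T$. □

## References

[1] S. Zhong, J. Pu, Y.-G. Jiang, R. Feng, X. Xue, Flexible multi-task learning with latent task grouping, Neurocomputing (2016), doi:10.1016/j.neucom.2015.12.092.

[2] Z. Kang, K. Grauman, F. Sha, Learning with whom to share in multi-task feature learning, in: ICML, 2011.

[3] A. Kumar, H. Daumé III, Learning task grouping and overlap in multi-task learning, in: ICML, 2012.

[4] A. Argyriou, T. Evgeniou, M. Pontil, Convex multi-task feature learning, Mach. Learn. 73 (2008) 243–272.

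[5] B. Romera-Paredes, A. Argyriou, N. Berthouze, M. Pontil, Exploiting unrelated tasks in multi-task learning, in: AISTATS, 2012.

[6] D. Zhou, L. Xiao, M. Wu, Hierarchical classification via orthogonal transfer, in: ICML, 2011.

[7] A. Jalali, M. Fazel, L. Xiao, Variational Gram functions: convex analysis and optimization, arXiv:1507.04734.

[8] P. Zhao, B. Yu, On model selection consistency of Lasso, J. Mach. Learn. Res. 7 (2006) 2541–2563.

[9] J.D. Lee, Y. Sun, J.E. Taylor, On model selection consistency of regularized M-estimators, arXiv:1305.7477.

[10] P.-L. Loh, M.J. Wainwright, Support recovery without incoherence: a case for nonconvex regularization, arXiv:1412.5632.

[11] R. Mazumder, T. Hastie, Exact covariance thresholding into connected components for large-scale graphical lasso, J. Mach. Learn. Res. 13 (2012) 781–794.

[12] I. Carmichael, The folded concave Laplacian spectral penalty learns block diagonal sparsity patterns with the strong oracle property, arXiv:2107.03494.

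[13] P.J. Bickel, E. Levina, Covariance regularization by thresholding, Ann. Stat. 36 (2008) 2577–2604.

[14] P.C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.

[15] M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, arXiv:1903.10603.

[16] C.S. Güntürk, N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements, preprint, 2019.

[17] R. Diestel, Graph Theory, 5th ed., Springer, 2017.
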